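\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\title{\bf Backward Linear-Quadratic Mean Field Games:\\ A Short Proof of the $\epsilon$-Nash Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad This paper concerns the linear-quadratic game of Si and Shi, in which $N$ agents follow linear backward stochastic differential equations and interact through the state average in their costs. Their main theorem states that certain Riccati-based strategies form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$. We give a short, self-contained proof by orthogonality, which improves the bound against centralized deviations to $O(1/N)$. An example attains this order. We work under the hypotheses of Si and Shi, with coefficient bounds independent of $N$, and we assume that the strategies are well defined, as their statement presupposes. When each terminal state depends only on its agent's own noise, the strategies are decentralized, and a decentralized deviation gains only $O(1/N^2)$.

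\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field game, backward stochastic differential equation, $\epsilon$-Nash equilibrium, orthogonal projection

\section{Introduction}

In a stochastic large-population system, each agent is affected by the others only through an aggregate such as the state average. The theory of {\it mean field games} (MFGs) \cite{HCM,LL} replaces this aggregate by its limit and so produces strategies that use only local information. The fixed-point approach \cite{HCM} finds them as best responses to a frozen average. The direct approach \cite{HZ,LL} finds them as limits of exact $N$-agent equilibria. In both cases one must then verify that no agent of the finite game gains more than a small $\epsilon$ by deviating.

MFGs whose states solve {\it backward stochastic differential equations} (BSDEs) were treated by the fixed-point approach in \cite{DHW,HWW}. Si and Shi \cite{SS} applied the direct approach to a {\it linear-quadratic} (LQ) model in which the martingale integrands are also penalized. Their strategies come from the two-step decoupling of Lim and Zhou \cite{LZ}, and their main result \cite[Theorem 4.1]{SS} is the bound $\epsilon=O(1/\sqrt N)$. Its proof passes through the centralized equilibrium, four $N$-dependent Riccati equations, and the convergence estimates listed in \cite[Remarks 3.2--3.5]{SS}. Their later paper \cite{SS2} constructs different, $N$-dependent strategies and tests them against decentralized deviations.

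Two other methods of verification are known for LQ games. The usual one restricts attention to deviations of bounded norm and compares the $N$-agent cost with the limiting cost twice, once at the candidate strategy and once at the deviation. It gives $O(1/\sqrt N)$; see \cite{HWW}, and \cite{FMP} for a recent instance. The second gives $O(1/N)$ for forward dynamics, by solving and estimating the high-dimensional best-response problem of the deviating agent; see Huang and Yang \cite{HY} and Liu \cite{Liu}.

Here we prove the theorem of \cite{SS}, for the same strategies, without any of these devices. The contributions are the following.
\begin{itemize}
\item We show that the strategies solve the limiting Hamiltonian system exactly, because a linear BSDE with deterministic data has no martingale part. The term that \cite{SS} estimates by way of the centralized equilibrium is therefore zero, and that equilibrium is not needed.
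\item We write the cost as a squared distance and the Hamiltonian system as an orthogonality relation. One energy estimate for the state equation then gives all the bounds we need, including the law of large numbers.
\item One completion of a square treats all deviations at once, whatever their norm. It gives $\epsilon=O(1/N)$, and this order cannot be improved in general.
\end{itemize}

Three conditions are tacit in \cite{SS} and explicit here. First, the bounds on the coefficients do not depend on $N$. Second, the strategies must exist, which is not automatic because one of their Riccati equations can blow up (Example \ref{ex blowup}). Third, to conclude that the strategies are decentralized, we require each terminal state to depend only on its agent's own noise (compare Example \ref{ex adapted}). The $O(1/N)$ bound does not use the third condition.

Several ingredients are borrowed. The strategies, the differential of the adjoint process, and the expansion of the cost around the candidate strategy appear in \cite{SS}. The combination $x-\Sigma p-\varphi$ used below comes from the ansatz of \cite{LZ}. Optimality against a frozen average is the principle of \cite{HCM}, and the treatment of LQ control by projection is classical \cite{Lue}.

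Section 2 describes the game. Section 3 recalls the strategies and derives their Hamiltonian system. Section 4 proves the main theorem, Section 5 gives three examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and independent standard Brownian motions $W_1,\ldots,W_N$. Let $\{\F_t\}$ be the augmented filtration that they generate, and $\{\F^i_t\}$ that of $W_i$ alone. Processes are progressively measurable, and $L^2_\F$ consists of those with $\E\int_0^T|y|^2dt<\infty$. For matrices, $|\cdot|$ is the operator norm. We write $\|y\|_Q^2=y^\top Qy$, $\|\xi\|_2^2=\E|\xi|^2$ and $y^{(N)}=\frac1N\sum_{i=1}^Ny_i$. The time variable is usually suppressed.

Agent $\mathcal A_i$ chooses an $\R^k$-valued control $u_i$. Its $\R^n$-valued state solves
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)\,dt+\sum_{j=1}^Nz_{ij}\,dW_j,\qquad x_i(T)=\xi_i,
\end{equation}
and its cost is
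\begin{equation}\label{cost}
\begin{aligned}
\J_i(u_i;u_{-i})=\frac12\E\bigg[&\int_0^T\Big(\|x_i-\Gamma_1x^{(N)}-\eta_1\|_Q^2+\|u_i\|_R^2+\sum_{j=1}^N\|z_{ij}\|_{S_j}^2\Big)dt\\
&+\|x_i(0)-\Gamma_0x^{(N)}(0)-\eta_0\|_G^2\bigg].
\end{aligned}
\end{equation}
The centralized control set $\U_i^c$ consists of all controls in $L^2_\F$. The decentralized set $\U_i^d$ consists of those that are adapted to $\{\F^i_t\}$.

\begin{Problem}\label{problem}
Find $\bar u_i\in\U_i^d$, $1\le i\le N$, such that $\J_i(\bar u_i;\bar u_{-i})\le\J_i(u_i;\bar u_{-i})+\epsilon$ for every $i$ and every $u_i\in\U_i^d$. Such a profile is called an $\epsilon$-Nash equilibrium.
\end{Problem}

As in \cite{SS}, we prove this inequality for the larger class of deviations $\U_i^c$. The next two assumptions are taken from that paper.

\begin{Assumption}\label{A1}
The coefficients are deterministic and do not depend on $N$. The matrix functions $A,B,\Gamma_1,Q,R,S_j$ are measurable and bounded (uniformly in $j$), $\eta_1\in L^2(0,T;\R^n)$, and $\Gamma_0,G,\eta_0$ are constant. The weights are symmetric, with $Q,S_j,G\ge0$ and $R>0$.
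\end{Assumption}

\begin{Assumption}\label{A2}
The terminal states $\xi_1,\ldots,\xi_N$ are $\F_T$-measurable, independent and identically distributed, and $\E|\xi_1|^2\le c_0$ with $c_0$ independent of $N$.
\end{Assumption}

We use the following standard facts on linear equations, which come from variation of constants and martingale representation. Let $F$ be a deterministic integrable matrix function, and let $\E(\int_0^T|g|\,dt)^2<\infty$. Then
\begin{equation}\label{linear}
dy=(Fy+g)\,dt+\sum_{j=1}^Nz_j\,dW_j
\end{equation}
is uniquely solvable with $\E\sup_t|y|^2<\infty$ and $z_j\in L^2_\F$. This holds both forward, when $y(0)\in\R^n$ and the $z_j$ are given, and backward, when a square-integrable $y(T)$ is given. In the backward case, deterministic $g$ and $y(T)$ give $z=0$. Data depending only on $W_i$ give an $\{\F_t^i\}$-adapted solution with $z_j=0$ for $j\ne i$. In It\^o's formula for the product of two such solutions, the stochastic integrals have mean zero.

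\section{Design of the decentralized strategies}

We recall the strategies of \cite[(3.18)--(3.31)]{SS}, omitting the bars on the auxiliary functions. Put $D=BR^{-1}B^\top$ and consider the Riccati equations
\begin{align}
\dot\Sigma&=A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-D,&\Sigma(T)&=0,\label{Sigma}\\
\dot\Pi&=-\Pi A-A^\top\Pi+\Pi D\Pi-Q,&\Pi(0)&=-G,\label{Pi}\\
\dot M&=-MA-A^\top M+\Pi DM+MD(\Pi+M)+Q\Gamma_1,&M(0)&=G\Gamma_0.\label{M}
\end{align}
The limiting state average $x_0$ is determined by
\begin{equation}\label{mean}
\left\{\begin{aligned}
\dot\zeta&=[(\Pi+M)D-A^\top]\zeta+Q\eta_1,&\zeta(0)&=G\eta_0,\\
\dot x_0&=[A-D(\Pi+M)]x_0-D\zeta,&x_0(T)&=\E\xi_1.
\end{aligned}\right.
\end{equation}
Agent $\mathcal A_i$ solves, in this order,
\begin{align}
d\varphi_i&=(A+\Sigma Q)\varphi_i\,dt+\sum_j\beta_{ij}\,dW_j,&\varphi_i(T)&=\xi_i,\label{phi}\\
d\zeta_i&=[(\Pi D-A^\top)\zeta_i+MD\zeta+Q\eta_1]\,dt-\sum_j(S_j+\Pi)w_{ij}\,dW_j,&\zeta_i(0)&=G\eta_0,\label{zeta}\\
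d\bar x_i&=[(A-D\Pi)\bar x_i-DMx_0-D\zeta_i]\,dt+\sum_j\bar z_{ij}\,dW_j,&\bar x_i(T)&=\xi_i,\label{xbar}
\end{align}
where $w_{ij}=(I_n+\Sigma S_j)^{-1}\beta_{ij}$. It then applies
\begin{equation}\label{strategy}
\bar u_i=-R^{-1}B^\top p_i,\qquad p_i=\Pi\bar x_i+Mx_0+\zeta_i.
\end{equation}
Thus \eqref{xbar} is the state equation \eqref{state} under the control $\bar u_i$.

\begin{Remark}
In \cite[(3.28)]{SS} the drift of $\varphi_i$ has an additional deterministic term, built from a fourth Riccati equation. Such a term shifts $\varphi_i$ by a deterministic function and leaves $\beta_{ij}$ unchanged. Since \eqref{zeta}--\eqref{strategy} use only $\beta_{ij}$, our $\bar u_i$ is exactly the strategy \cite[(3.31)]{SS}.
\end{Remark}

\begin{Assumption}\label{A3}
The strategies are well defined. That is, \eqref{Sigma}--\eqref{M} have absolutely continuous solutions on $[0,T]$, and the resulting $\bar u_1,\ldots,\bar u_N$ belong to $L^2_\F$.
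\end{Assumption}

Once the Riccati solutions exist, the other equations are well posed. Indeed, \eqref{Sigma} shows that $D$ is integrable, and $\Sigma,\Pi$ are symmetric by uniqueness. With $F_1=A+\frac12\Sigma Q$ and $F_2=\frac12\Pi D-A^\top$, we have $\dot\Sigma=F_1\Sigma+\Sigma F_1^\top-D$ and $\dot\Pi=F_2\Pi+\Pi F_2^\top-Q$. Variation of constants gives $\Sigma\ge0$ and $\Pi\le0$. For positive semidefinite $P,P'$ we have $\det(I_n+PP')=\det(I_n+P^{1/2}P'P^{1/2})\ge1$. Hence, by Cramer's rule,
\begin{equation}\label{inverse}
I_n+\Sigma S_j\quad\text{and}\quad I_n-\Sigma\Pi\quad\text{have bounded inverses.}
\end{equation}
So \eqref{mean}--\eqref{xbar} are all of the form \eqref{linear}. In particular, $\bar u_i\in L^2_\F$ is automatic when $R^{-1}$ is bounded.

We also apply \eqref{phi}--\eqref{strategy} to a fictitious agent $i=0$, with terminal state $\xi_0=\E\xi_1$. This agent is not counted in averages. Uniqueness gives successively $\beta_{0j}=0$, $\zeta_0=\zeta$ and $\bar x_0=x_0$.

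\begin{Proposition}\label{prop}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, for $i=0,1,\ldots,N$,
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp_i&=-[A^\top p_i+Q(\bar x_i-\Gamma_1x_0-\eta_1)]\,dt-\sum_jS_j\bar z_{ij}\,dW_j,\\
p_i(0)&=-G(\bar x_i(0)-\Gamma_0x_0(0)-\eta_0).
\end{aligned}\right.
\end{equation}
\end{Proposition}

\begin{proof}
The initial value follows from those of $\Pi$, $M$ and $\zeta_i$. By \eqref{Pi}--\eqref{mean} and \eqref{xbar},
\begin{align*}
d(\Pi\bar x_i)&=[(\Pi D-A^\top)\Pi\bar x_i-Q\bar x_i-\Pi Dp_i]\,dt+\sum_j\Pi\bar z_{ij}\,dW_j,\\
d(Mx_0)&=[(\Pi D-A^\top)Mx_0+Q\Gamma_1x_0-MD\zeta]\,dt.
\end{align*}
Adding these to \eqref{zeta} and writing $m=\Gamma_1x_0+\eta_1$, we get
\[
dp_i=-[A^\top p_i+Q(\bar x_i-m)]\,dt+\sum_j[\Pi(\bar z_{ij}-w_{ij})-S_jw_{ij}]\,dW_j.
\]
It remains to show that $\bar z_{ij}=w_{ij}$. Let $y=\bar x_i-\Sigma p_i-\varphi_i$, so that $y(T)=0$. By \eqref{Sigma}, the drift of $y$ is
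\[
A\bar x_i-Dp_i-\dot\Sigma p_i+\Sigma[A^\top p_i+Q(\bar x_i-m)]-(A+\Sigma Q)\varphi_i=(A+\Sigma Q)y-\Sigma Qm.
\]
Since $\beta_{ij}=(I_n+\Sigma S_j)w_{ij}$, its $dW_j$ coefficient is
\[
\bar z_{ij}-\Sigma\Pi(\bar z_{ij}-w_{ij})+\Sigma S_jw_{ij}-\beta_{ij}=(I_n-\Sigma\Pi)(\bar z_{ij}-w_{ij}).
\]
Thus $y$ solves a linear BSDE with deterministic data, and this coefficient vanishes. By \eqref{inverse}, $\bar z_{ij}=w_{ij}$.
\end{proof}

\section{The asymptotic analysis}

We first express the cost as a squared distance. Let $\mathcal H$ be the space of quadruples $X=(a,x,u,z)$, where $a\in\R^n$, the $\R^n$-valued processes $x,z_1,\ldots,z_N$ lie in $L^2_\F$, and the $\R^k$-valued process $u$ satisfies
\[
[X]^2:=\E\int_0^T\|u\|_R^2\,dt<\infty.
\]
Equip $\mathcal H$ with the positive semidefinite form
\[
\langle X,X'\rangle=a^\top Ga'+\E\int_0^T\Big(x^\top Qx'+u^\top Ru'+\sum_jz_j^\top S_jz_j'\Big)dt
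\]
and its seminorm $\|\cdot\|$. Note that $[X]\le\|X\|$. Put $\Gamma X=(\Gamma_0a,\Gamma_1x,0,0)$ and $\eta=(\eta_0,\eta_1,0,0)$.

A {\it trajectory} is an element $X=(x(0),x,u,z)$ of $\mathcal H$ in which $(x,z)$ solves the state equation with control $u$ and some square-integrable terminal value. This equation is of the form \eqref{linear}, because $|Bu|^2\le|D|\,\|u\|_R^2$. The trajectories form a vector space, and $\V$ denotes the subspace of those with $x(T)=0$. If $X_1,\ldots,X_N$ are the agents' trajectories, then \eqref{cost} reads
\begin{equation}\label{distance}
2\J_i=\|X_i-\Gamma X^{(N)}-\eta\|^2.
\end{equation}

\begin{Lemma}\label{lemma}
Under Assumptions \ref{A1} and \ref{A3}, there are constants $c_1,c_2$, independent of $N$, such that for every trajectory $X$:

(i) $\|\Gamma X\|\le c_1(\|x(T)\|_2+[X])$;

(ii) if $Y\in\mathcal H$ and $X-Y\perp\V$, then $\|X-Y\|\le c_2\|x(T)\|_2+\|Y\|$.
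\end{Lemma}

\begin{proof}
Apply It\^o's formula to $|x|^2$ and use $2|x^\top Bu|\le x^\top Dx+\|u\|_R^2$. With the integrable function $\kappa=2|A|+|D|$, this gives
\[
\E|x(t)|^2+\E\int_t^T\sum_j|z_j|^2ds\le\|x(T)\|_2^2+[X]^2+\int_t^T\kappa\,\E|x|^2ds.
\]
By Gronwall's inequality, the left side is at most $(\|x(T)\|_2^2+[X]^2)\exp\int_0^T\kappa\,ds$. This proves (i).

Let $X^\circ$ be the trajectory with terminal value $x(T)$ and zero control. The same estimate gives $\|X^\circ\|\le c_2\|x(T)\|_2$. Since $X^\circ-X\in\V$, Pythagoras' theorem yields $\|X-Y\|\le\|X^\circ-Y\|$, and (ii) follows.
\end{proof}

The next theorem contains \cite[Theorem 4.1]{SS}.

\begin{Theorem}\label{main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, there is a constant $C$ such that, for all $N\ge1$ and $1\le i\le N$, the strategies \eqref{strategy} satisfy
\begin{equation}\label{bound}
0\le\J_i(\bar u_i;\bar u_{-i})-\inf_{u_i\in\U_i^c}\J_i(u_i;\bar u_{-i})\le\frac CN.
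\end{equation}
If moreover each $\xi_i$ is $\F_T^i$-measurable, then $\bar u_i\in\U_i^d$, so these strategies solve Problem \ref{problem} with $\epsilon=C/N$.
\end{Theorem}

\begin{proof}
For $0\le i\le N$, let $\bar X_i=(\bar x_i(0),\bar x_i,\bar u_i,(\bar z_{ij})_j)$. This is a trajectory, since $\|\bar u_i\|_R^2=p_i^\top Dp_i$ is integrable. Put
\[
r_i=\bar X_i-\Gamma\bar X_0-\eta,\qquad \Delta=\bar X^{(N)}-\bar X_0,\qquad e=\Gamma\Delta.
\]

{\it Step 1: orthogonality.} Let $v=(\tilde x(0),\tilde x,\tilde u,\tilde z)\in\V$. Apply It\^o's formula to $\tilde x^\top p_i$, using \eqref{adjoint} and $B^\top p_i=-R\bar u_i$. This gives
\[
\tilde x(0)^\top G(\bar x_i(0)-\Gamma_0x_0(0)-\eta_0)
=-\E\int_0^T\Big(\tilde x^\top Q(\bar x_i-\Gamma_1x_0-\eta_1)+\tilde u^\top R\bar u_i+\sum_j\tilde z_j^\top S_j\bar z_{ij}\Big)dt.
\]
As $\bar x_0=x_0$, this says that $r_i\perp\V$ for $0\le i\le N$.

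{\it Step 2: two bounds.} By \eqref{mean} and $|\E\xi_1|\le\sqrt{c_0}$, the function $x_0$ is bounded independently of $N$. So Lemma \ref{lemma}(ii) with $Y=\Gamma\bar X_0+\eta$ gives $\|r_i\|\le c_3$, where $c_3$ is independent of $i$ and $N$.

The trajectory $\Delta=r^{(N)}-r_0$ is also orthogonal to $\V$. By independence, its terminal value satisfies $\|\xi^{(N)}-\E\xi_1\|_2\le\sqrt{c_0/N}$. Lemma \ref{lemma}(ii) with $Y=0$ gives $[\Delta]\le\|\Delta\|\le c_2\sqrt{c_0/N}$, and then (i) gives
\begin{equation}\label{lln}
\|e\|\le c_1(1+c_2)\sqrt{c_0/N}.
\end{equation}

{\it Step 3: completing the square.} Suppose that agent $\mathcal A_i$ deviates to any $u_i\in\U_i^c$. Its trajectory becomes $\bar X_i+v$ with $v\in\V$, and the other trajectories are unchanged. Put $h=v-\Gamma v/N$. By \eqref{distance},
\begin{equation}\label{identity}
\begin{aligned}
2\J_i(u_i;\bar u_{-i})-2\J_i(\bar u_i;\bar u_{-i})&=\|r_i+h-e\|^2-\|r_i-e\|^2\\
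&=2\langle r_i,h\rangle+\|h-e\|^2-\|e\|^2.
\end{aligned}
\end{equation}
Step 1 and Lemma \ref{lemma}(i) give $\langle r_i,h\rangle=-\langle r_i,\Gamma v\rangle/N\ge-c_1c_3[v]/N$. Since $h-e$ has the same control component as $v$, we also have $\|h-e\|\ge[v]$. Hence \eqref{identity} is at least
\[
[v]^2-\frac{2c_1c_3}N[v]-\|e\|^2\ge-\frac{c_1^2c_3^2}{N^2}-\|e\|^2.
\]
Together with \eqref{lln}, this proves the upper bound in \eqref{bound}. The lower bound holds because $\bar u_i\in\U_i^c$.

Finally, let $\xi_i$ be $\F_T^i$-measurable. Then the solution of \eqref{phi} is $\{\F_t^i\}$-adapted and $\beta_{ij}=0$ for $j\ne i$. It follows that $\zeta_i$, $\bar x_i$ and $\bar u_i$ are $\{\F_t^i\}$-adapted.
\end{proof}

\begin{Remark}
The uniform bound on the $S_j$ enters the estimates only through $c_2$, whose square can be taken proportional to $1+\max_{j\le N}\|S_j\|_\infty$. Without uniformity, the proof gives \eqref{bound} with right side $C(1+\max_{j\le N}\|S_j\|_\infty)/N$.
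\end{Remark}

The same identity gives a better rate when the deviating agent cannot observe the others.

\begin{Corollary}\label{cor}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let each $\xi_j$ be $\F_T^j$-measurable. Then the strategies \eqref{strategy} solve Problem \ref{problem} with $\epsilon=O(1/N^2)$.
\end{Corollary}

\begin{proof}
Taking expectations in \eqref{zeta} and \eqref{xbar} and comparing with \eqref{mean}, we find $\E\zeta_j=\zeta$ and $\E\bar x_j=x_0$. So $e=\frac1N\sum_je_j$, where $e_j=\Gamma(\bar X_j-\bar X_0)$ is centered and depends only on $W_j$. If $u_i\in\U_i^d$, then $h$ depends only on $W_i$, and $\langle h,e_j\rangle=0$ for $j\ne i$. The quantity $\|h-e\|^2-\|e\|^2=\|h\|^2-2\langle h,e\rangle$ is therefore unchanged when $e$ is replaced by $e_i/N$. Step 3 now bounds \eqref{identity} from below by $-(c_1^2c_3^2+\|e_i\|^2)/N^2$. Step 2, applied to $\bar X_i-\bar X_0=r_i-r_0$ in place of $\Delta$, gives $\|e_i\|\le c_1(1+c_2)\sqrt{c_0}$.
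\end{proof}

\section{Examples}

These examples are not used in the proof. The first shows that the rate in Theorem \ref{main} is attained, and the other two explain its hypotheses. Throughout, $n=k=1$ and $B=R=1$, and coefficients that are not mentioned are zero.

\begin{Example}[The order $1/N$ is attained]\label{ex sharp}
Take $Q=\Gamma_1=1$ and $\xi_j=W_j(T)$. Then $\Sigma=\tanh(T-t)$ and $M=-\Pi=\tanh t$, so Assumption \ref{A3} holds. Also $\bar X_0=0$ and $r_j=\bar X_j$. The pairs $(\bar x_j,\bar u_j)$ are independent and centered, with a common law that does not depend on $N$. The number $\alpha=[\bar X_j]^2$ is positive. Otherwise $p_j=-\bar u_j=0$, and \eqref{adjoint} would force $\bar x_j=0$, contrary to $\bar x_j(T)=W_j(T)$.

Let $v_j\in\V$ be the trajectory with control $-\bar u_j$. Its state is $W_j-\bar x_j$. Put $b=\|v_j\|^2\ge\alpha$. The relation $\langle r_j,v_j\rangle=0$ says that $\langle\Gamma\bar X_j,v_j\rangle=\alpha$. Let $\theta=1-1/N$, and let agent $\mathcal A_i$ deviate by $v=\frac\lambda N\sum_{j\ne i}v_j$. By independence,
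\[
\langle r_i,h\rangle=0,\qquad\langle e,h\rangle=\frac{\lambda\theta^2\alpha}N,\qquad\|h\|^2\le\|v\|^2=\frac{\lambda^2\theta b}N.
\]
Choose $\lambda=\theta\alpha/b$. By \eqref{identity}, the agent lowers its cost by at least $\theta^3\alpha^2/(2bN)$, which is at least $\alpha^2/(16bN)$ for $N\ge2$.
\end{Example}

\begin{Example}[The strategies need not exist]\label{ex blowup}
Take $G=1$ and $\Gamma_0=2$. Adding \eqref{Pi} and \eqref{M} shows that $P=\Pi+M$ satisfies $\dot P=P^2$ and $P(0)=1$. Hence $P=1/(1-t)$, and \eqref{strategy} is undefined when $T\ge1$. The solvability asserted in \cite[Remark 3.2]{SS} therefore does not follow from Assumptions \ref{A1} and \ref{A2}. It has to be a hypothesis in any theorem about these strategies.
\end{Example}

\begin{Example}[The strategies need not be decentralized]\label{ex adapted}
In Example \ref{ex sharp}, let $N\ge2$ and take instead $\xi_i=W_{i+1}(T)$, with indices modulo $N$. All three assumptions still hold, and so does \eqref{bound}. However, $\bar u_i$ is a nonzero centered process depending only on $W_{i+1}$, so $\bar u_i\notin\U_i^d$. The condition that $\xi_i$ be $\F_T^i$-measurable, which excludes this case, is stated explicitly in \cite{SS2}.
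\end{Example}

\section{Conclusion}

Whenever the strategies of \cite{SS} are well defined, their $\epsilon$-Nash inequality follows from an orthogonality relation, one energy estimate and the identity \eqref{identity}. With coefficient bounds independent of $N$, the argument gives the optimal order $1/N$ against centralized deviations. It uses the fact that a deviation leaves the other agents' states unchanged. A natural next question is whether it extends to backward systems in which the state average also enters the dynamics.

\begin{thebibliography}{99}

\bibitem{DHW}K. Du, J. Huang and Z. Wu, Linear quadratic mean-field-game of backward stochastic differential systems, {\it Math. Control Relat. Fields}, 8, 653--678, 2018.

\bibitem{FMP}N. Fontana, M. Martini and H. Pham, Linear-quadratic mean field games with Volterra dynamics, {\it arXiv:2610.37622}, 2026.

\bibitem{HWW}J. Huang, S. Wang and Z. Wu, Backward mean-field linear-quadratic-Gaussian (LQG) games: Full and partial information, {\it IEEE Trans. Automat. Control}, 61, 3784--3796, 2016.

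\bibitem{HCM}M. Huang, P. Caines and R. Malham\'e, Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria, {\it IEEE Trans. Automat. Control}, 52, 1560--1571, 2007.

\bibitem{HY}M. Huang and X. Yang, Linear quadratic mean field games: Decentralized $O(1/N)$-Nash equilibria, {\it arXiv:2107.09168}, 2021.

\bibitem{HZ}M. Huang and M. Zhou, Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach, {\it IEEE Trans. Automat. Control}, 65, 1397--1412, 2020.

\bibitem{LL}J. Lasry and P. Lions, Mean field games, {\it Jpn. J. Math.}, 2, 229--260, 2007.

\bibitem{LZ}A. Lim and X. Zhou, Linear-quadratic control of backward stochastic differential equations, {\it SIAM J. Control Optim.}, 40, 450--474, 2001.

\bibitem{Liu}J. Liu, Nash bounds for entropy-regularized linear-quadratic games with continuous types, {\it arXiv:2611.38871}, 2026.

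\bibitem{Lue}D. Luenberger, {\it Optimization by Vector Space Methods}, Wiley, New York, 1969.

\bibitem{SS}Y. Si and J. Shi, Backward linear-quadratic mean field stochastic differential games: A direct method, {\it arXiv:2411.18891}, 2024.

\bibitem{SS2}Y. Si and J. Shi, Decentralized strategies for backward linear-quadratic mean field games and teams, {\it arXiv:2501.04717}, 2025.

\end{thebibliography}
\end{document}
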